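\documentclass[11pt]{amsart}
\usepackage{amssymb,geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{conjecture}[theorem]{Conjecture}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\Cr}{\operatorname{Cr}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Prime factors of open and closed random walks in $\R^3$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{random polygon, random knot, prime decomposition, local knot, cut plane, geometric median}

\begin{abstract}
We study the knot formed by an $n$-step equilateral random walk in $\R^3$ without excluded volume, either conditioned to close or closed by a bounded number of extra segments. We prove that this knot has large prime factors but no giant one: for some $\epsilon>0$, with probability tending to one, the largest factor has between $n^{\epsilon}$ and $n^{1-\epsilon}$ crossings. We then prove a law of large numbers for the entire prime decomposition, with the same limit for open and closed walks. It follows that the Seifert genus, bridge number, unknotting number and volume, divided by $n$, converge to positive constants which do not depend on the closure, while the slice genus is $o(n)$. For equilateral polygons in $\R^3$, we also prove the conjecture of Cantarella, Chapman, Reiter and Shonkwiler that the geometric median closure of a random walk asymptotically has the standard distribution on closed polygons.
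\end{abstract}
\maketitle

\section{Introduction}

Long random polygons are very likely to be knotted. This was proved first on the lattice~\cite{SW,Pip} and then for Gaussian and equilateral polygons~\cite{DPS,Diao}, in each case by finding a small ball which meets the polygon in a single knotted arc. Such local knots are connected summands, so counting them gives linear lower bounds for the genus and similar invariants~\cite{SSW}.

This says nothing about the rest of the knot, which in the absence of excluded volume might be very complicated. Gaussian polygons are knotted on the largest scale~\cite{Jungreis}, and the projections of equilateral $n$-gons have about $\frac{3}{16}n\log n$ crossings on average~\cite{DDKMS}. Preliminary experiments reported in~\cite[\S IV]{CDSSU} find many simple summands together with one or two far more complicated prime factors.

Cantarella, Chapman, Reiter and Shonkwiler~\cite{CCRS} showed that an open walk can usually be closed by a very small change in each edge, and conjectured that local knots are equally frequent in open and closed walks. Behind their conjecture lies a larger question. How much of the topology of a random walk is local, and how much depends on closing the walk? We show that almost all of it is local.

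An \emph{arm} is a walk with $n\geq16$ independent edges, each uniform on $S^2$. We study a random oriented knot $K_n$ in two models.
\begin{itemize}
\item In the \emph{closed model}, the arm is conditioned to return to its starting point.
\item In the \emph{open model}, the ends of the arm are joined by at most $s$ \emph{closing segments} to form an embedded polygon. The number $s$ is fixed, but the segments may have any lengths and may depend on the arm in any measurable way.
\end{itemize}
We write $m_P(K)$ for the multiplicity of the prime knot $P$ in $K$, and $\Cr$ for the crossing number. The positive constants $c$ and $C$ may change from line to line and depend at most on $s$.

The first main result, Theorem~\ref{thm:moment}, gives an $\alpha>0$ such that in both models
\[
\EE\sum_P m_P(K_n)\Cr(P)^{1+\alpha}\leq Cn.
\]
Thus the prime factors with more than $t$ crossings have, on average, at most $Cnt^{-\alpha}$ crossings in total. Large factors do occur: by Theorem~\ref{thm:largest}, for some $\epsilon>0$ the largest has between $n^\epsilon$ and $n^{1-\epsilon}$ crossings with probability tending to one.

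The second main result, Theorem~\ref{thm:rates}, gives rates $\rho_P>0$, the same for the closed model and every open model, such that
\[
\EE\sum_P\Cr(P)\left|\frac{m_P(K_n)}{n}-\rho_P\right|\longrightarrow0.
\]
Because of the weight $\Cr(P)$, this controls the whole knot. It yields laws of large numbers for the genus, bridge number, unknotting number and volume, and shows that the slice genus is $o(n)$ (Corollary~\ref{cor:invariants}). It also turns out that $e^{o(n)}$ knot types carry almost all of the probability (Corollary~\ref{cor:entropy}).

We know of no earlier law of large numbers for these invariants of unconfined random walks. The closest results concern other ensembles. Knot localization has been proved for polygons of fixed knot type in a narrow lattice tube~\cite{Beaton}, and the average slice genus of two-bridge knots is known to be sublinear~\cite{Baader}.

The argument rests on \emph{cut planes}, which a path crosses exactly once. Planar Brownian motion has no cut lines~\cite{BB}, but Pemantle showed that Brownian motion in $\R^3$ has cut planes (see~\cite{BB}). We prove the version we need for walks in the Appendix. Two cut planes can separate a long arc from the rest of the polygon, however tangled the arc is, and we show that this has probability bounded below at every scale. So most edges lie in small local knots. Straightening these, from the smallest scale upward, leaves so little of the polygon that the remaining factors have few crossings.

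\section{Constructing a decomposition into local knots}

We parametrize the walk by arclength as $\gamma\colon[0,n]\to\R^3$. A \emph{local knot} is a convex body which meets the polygon in a single properly embedded arc. Its type, which we allow to be trivial, is that of the arc closed along the boundary of the body. Replacing the arc by its chord removes a connected summand of this type.

\begin{definition}
Let $I$ be an interval with integer endpoints whose length $\ell$ is divisible by $7$. Its \emph{core} is its middle seventh, and $B_I$ is the closed ball of radius $R\sqrt\ell$ about the first vertex of the core. Here $R$ is an absolute constant, fixed in Lemma~\ref{lem:thread}. We call $I$ \emph{threaded} if there are affine functions $\phi,\psi$ on $\R^3$ such that
\begin{enumerate}
\item[(i)] each of $\phi\circ\gamma$ and $\psi\circ\gamma$ is negative on $I$ before some interior time and positive after it;
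\item[(ii)] $\phi\circ\gamma>0>\psi\circ\gamma$ on the core;
\item[(iii)] $D_I=\{x\in\conv\gamma(I):\phi(x)\geq0\geq\psi(x)\}$ lies in the interior of $B_I$.
\end{enumerate}
\end{definition}

These conditions are open in $(\phi,\psi)$, so we may choose the pair by a fixed measurable rule which uses only the edges in $I$.

Let $k$ be a large multiple of $7$, to be fixed in Proposition~\ref{prop:cover}, and put $\ell_j=k^{2j}$. Cutting $[0,n]$ at the multiples of $\ell_j$ gives the \emph{blocks of level $j$}, of which the last may be short. Let $J$ be the least level with $\ell_J>n$.

\begin{definition}
A full-length block $I$ of level $j\geq1$ is \emph{isolated} if $B_I$ misses the closing segments and misses $\conv\gamma(I')$ for every other block $I'$ of level $j$. It is \emph{good} if it is threaded and isolated.
\end{definition}

The sets $D_I$ at different levels need not be nested. This does no harm, because a cut plane remains a cut plane when a subarc is straightened.

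\begin{proposition}\label{prop:decomp}
There are embedded polygons $\gamma_0=\gamma,\gamma_1,\dots,\gamma_{J-1}$, with the same closing segments, such that $\gamma_j$ is obtained from $\gamma_{j-1}$ by straightening one local knot in each good block $I$ of level $j$. The straightened interval contains the core of $I$, and the new chord lies in $B_I$. The type $K_I$ of this local knot depends only on the edges in $I$ and on which blocks contained in $I$ are isolated.
\end{proposition}

\begin{proof}
We parametrize each chord linearly by the interval it replaces. By induction, $\gamma_{j-1}(V)\subset\conv\gamma(V)$ for every interval $V$ which is a union of blocks of level $j-1$.

Let $I$ be a good block of level $j$. Its core is such a union, so (ii) holds for $\gamma_{j-1}$. A function which is negative before some time and positive after it keeps this property when it is linearly interpolated on a subinterval. Hence (i) also holds for $\gamma_{j-1}$.

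The sets $D_I$ for the good blocks of level $j$ are disjoint, since $D_I\subset B_I$ and $D_{I'}\subset\conv\gamma(I')$. Enlarge them by replacing $\conv\gamma(I)$ with a closed neighborhood so small that they remain disjoint and inside the $B_I$. By isolation, the enlarged body meets no part of the polygon $\gamma_{j-1}$ outside $I$. By (i) and (ii), it meets $\gamma_{j-1}(I)$ exactly in the arc from the zero of $\phi$ to the zero of $\psi$, which contains the core. These bodies are therefore disjoint local knots, and we straighten them all. The last assertion is clear from the construction.
\end{proof}

Let $K_I$ be the unknot for the other blocks of levels $1,\dots,J-1$. For the single block of level $J$, let $K_I$ be the knot type of $\gamma_{J-1}$. Then
\begin{equation}\label{eq:decomp}
K_n=\mathop{\#}_{j=1}^{J}\ \mathop{\#}_{I\text{ of level }j}K_I.
\end{equation}

\section{Most edges lie in small local knots}

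\subsection{Estimates for random walks}

A \emph{free walk} is one with independent edges. For $g\geq4$, the sum of $g$ edges has a bounded continuous density $p_g$ with $p_g(0)>0$. By the local limit theorem,
\begin{equation}\label{eq:llt}
g^{3/2}p_g(\sqrt g\,x)\to(3/2\pi)^{3/2}e^{-3|x|^2/2}\quad\text{uniformly in }x.
\end{equation}
In the closed model, any $g\leq3n/4$ edges with sum $x$ have joint density $p_{n-g}(-x)/p_n(0)\leq C$ with respect to independent edges. We call this the \emph{density bound}.

By Doob's inequality, the diameter $\Delta$ of a free walk with at most $\ell$ edges has $\EE\Delta^3\leq C\ell^{3/2}$. Suppose such an arc $\sigma$ begins $g\geq4$ steps along a free walk. If $\conv\sigma$ comes within $r\sqrt\ell$ of a given point $x$, then $\sigma$ starts within $r\sqrt\ell+\Delta$ of $x$. Conditioning on the edges of $\sigma$ gives
\begin{equation}\label{eq:hull}
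\PP\left(\operatorname{dist}(x,\conv\sigma)\leq r\sqrt\ell\right)\leq C(1+r)^3(\ell/g)^{3/2}.
\end{equation}

\begin{lemma}\label{lem:far}
Let $j\geq1$ and $g\geq\ell_j$, and let $\gamma(t)$ be a vertex. The probability that some block of level $j$, separated from $t$ by at least $g$ edges, has convex hull within $r\sqrt{\ell_j}$ of $\gamma(t)$ is at most $C(1+r)^3\sqrt{\ell_j/g}$. In the closed model we require this separation in both directions around the polygon. For a free walk, the bound also holds conditionally on the edges in an interval containing $t$, if separation is measured from that interval.
\end{lemma}

\begin{proof}
Sum \eqref{eq:hull} over the blocks. In the closed model, the shorter arc from $t$ through the block has at most $3n/4$ edges, so the density bound applies.
\end{proof}

For an interval $I$, let $Q_I$ be the least number such that every ball of radius $r\geq1$ contains at most $Q_Ir^2$ vertices of $\gamma(I)$.

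\begin{lemma}\label{lem:Q}
If $|I|\leq\ell$ and $\ell\geq2$, then $\PP(Q_I>C\log\ell)\leq C\ell^{-10}$. For $r\geq1$, the expected number of vertices within distance $r$ of the closing segments is at most $Cr\sqrt n\log n$.
\end{lemma}

\begin{proof}
From any starting point, the expected number of visits of a free walk to a ball of radius $r\geq1$ is at most $1+\sum_{g\geq1}\min(1,Cr^3g^{-3/2})\leq Cr^2$. By Markov's inequality and the strong Markov property, more than $Cr^2y$ visits have probability at most $2^{-y}$ for integers $y\geq1$. A union bound over $O(\ell^4)$ balls with integer centers and radii gives the first claim. In the closed model, apply the density bound to each half of $I$.

For the second claim we may assume $r\leq\sqrt n$. The vertices within $r$ of a segment lie in at most $C(1+\diam\gamma([0,n])/r)$ balls of radius $2r$. Each contains at most $4r^2Q_{[0,n]}$ vertices, and we take expectations.
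\end{proof}

\subsection{A probabilistic bound at one scale}

Fix a unit vector $\hat e$. The following lemma is proved in the Appendix.

\begin{lemma}\label{lem:cut}
There are $\delta\in(0,1)$, $A\geq3$ and $q_0>0$ such that, for all large $N$, a free walk $S_0,\dots,S_N$ has the following property with probability at least $q_0$. Its diameter is at most $A\sqrt N$, and there are a time $t$ and a unit vector $u$ with $\ip{u}{\hat e}\geq\frac12$ such that $\ip{S_i-S_t}{u}$ is negative for $i<t$, positive for $i>t$, at most $-\delta\sqrt N$ for $i=0$, and at least $\delta\sqrt N$ for $i=N$.
\end{lemma}

We use it to thread an interval while leaving part of the core unexamined.

\begin{lemma}\label{lem:thread}
There are absolute constants $R,q,\ell_*>0$ with the following property. Let $I$ be an interval of a free walk whose length $\ell\geq\ell_*$ is divisible by $7$, let $W$ be a subinterval of its core, and let $w\geq1$. There is an event $G$ of probability at least $q$, depending only on the edges in $I\setminus W$ and in the $w$ intervals of length $\ell$ on either side of $I$, such that whenever $G$ occurs and $\diam\gamma(W)\leq\sqrt\ell$:
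\begin{enumerate}
\item[(a)] $I$ is threaded, and $B_I$ misses the convex hull of each of those $2w$ arcs;
\item[(b)] a convex body $D\subset B_I$, determined by the vertices outside the interior of $W$, meets $\gamma(I)$ in a single properly embedded arc and contains the $\sqrt\ell$-neighborhood of the core.
\end{enumerate}
\end{lemma}

\begin{proof}
Divide $I$ into seven parts of $N=\ell/7$ edges, and measure lengths in units of $\sqrt N$. Enlarge $A$ so that a free walk with at most $N$ edges has diameter at most $A$ with probability at least $\frac12$. Choose $R$ so that $B_I$ has radius $60A$.

Call a part a \emph{run of length $a$} if, for every $i$, its displacement after $i$ steps is within $\delta/3$ of $(i/N)a\hat e$. For fixed $a$, Donsker's theorem and the full support of Wiener measure bound the probability of this below for large $N$. We require that
\begin{itemize}
\item parts 1 and 7 be runs of length $L$, a large constant chosen below;
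\item parts 2 and 6 have the property in Lemma~\ref{lem:cut};
\item parts 3 and 5 be runs of length $20A$;
\item the two pieces of part 4 outside $W$ have diameter at most $A$.
\end{itemize}
These events are independent. If they occur and $\diam\gamma(W)\leq\sqrt7$, the core has diameter at most $3A$.

Let $\psi(x)=\ip{x-S_t}{u}$ come from the cut plane of part 6. Between any two times in a run, $\psi$ can decrease by at most $2\delta/3$. So $\psi>0$ on part 7 and $\psi<0$ on part 5, and $\psi\leq-10A$ at the start of part 5. Therefore $\psi\leq-7A$ on the core and $\psi\leq-6A+2<0$ on parts 1, 2 and 3. In the same way, part 2 gives a function $\phi$ which changes sign once on $I$ and is at least $7A$ on the core.

All of $\gamma(I)$ lies within $6A$ of the line in direction $\hat e$ through the center of $B_I$. Let $D$ be the part of the solid cylinder of radius $7A$ about this line where $\phi\geq0\geq\psi$. Both cut vertices lie within $25A$ of the center of $B_I$. Since $\ip{u}{\hat e}\geq\frac12$, the body $D$ extends at most $26A$ beyond them along the axis. Thus $D$ lies within $58A$ of the center. This proves (b) and shows that $I$ is threaded.

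Finally, if $z$ is the last vertex of $\gamma(I)$, then $B_I$ lies in the ball of radius $86A$ about $z-L\hat e$. We require the hulls of the next $w$ arcs to miss this ball, which is a condition on their edges alone. For large $L$, the $i$th hull meets the ball with probability at most $C\min(i^{-3/2},iL^{-2})$, by \eqref{eq:hull} and Doob's inequality. Choose $L$ so that the sum over all $i\geq1$ is at most $\frac12$, and impose the corresponding condition before $I$. Let $G$ be the intersection of all our requirements.
\end{proof}

\subsection{Combining the scales}

Call an edge \emph{$h$-covered} if it lies in the core of a good block whose level is in $(h,2h]$. Lemma~\ref{lem:thread} gives an edge many independent chances to be covered. A success can be spoiled by a large excursion at a smaller scale, or by a return from a larger one. We will show that the successes usually outnumber these accidents.

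\begin{proposition}\label{prop:cover}
There are absolute constants $k$ and $\beta\in(0,\frac12]$ such that, whenever $\ell_{5h}\leq n$, the expected number of edges which are not $h$-covered is at most $Cn\ell_h^{-\beta}$.
\end{proposition}

\begin{proof}
Assume $h\geq1$, $k\geq112$ and $k^2\geq\ell_*$. Fix an edge $[t,t+1]$. Let $I_j$ be the block of level $j$ containing it, and let $W_j$ consist of $I_j$ and the $k$ blocks of level $j$ on either side. Put $V_i=W_i\setminus W_{i-1}$, where $W_i$ is empty for $i<0$.

Call $j\in(h,2h]$ \emph{central} if $W_{j-1}$ lies in the core of $I_j$. This is a condition on one digit of $t$ in base $k^2$, satisfied by $k^2/7-2k\geq k^2/8$ of its values. By Hoeffding's inequality, all but $2ne^{-h/800}$ edges have at least $h/10$ central levels. All but $Cn/\ell_h$ edges are far enough from $0$ and $n$ that $W_{4h}$ consists of $2k+1$ full blocks. Assume that our edge has both properties, and suppose for now that the walk is free.

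For central $j$, let $G_j$ be the event in Lemma~\ref{lem:thread} with $I=I_j$, $W=W_{j-1}$ and $w=k$. It depends only on the edges in $V_j$. So the number $X$ of these events which occur satisfies
\[
\EE e^{-3X}\leq(1-q/2)^{h/10}\leq e^{-qh/20}.
\]

For $0\leq i\leq4h$ and $h<j\leq2h$, say that $i$ \emph{spoils} $j$ if either
\begin{itemize}
\item $i<j$, and the diameters of the one or two arcs of $\gamma(V_i)$ sum to more than $2^{i-j}\sqrt{\ell_j}$; or
\item $i>j$, and the hull of some block of level $j$ in $V_i$ comes within $2R\sqrt{\ell_j}$ of $\gamma(t)$.
\end{itemize}
There is a constant $C_1$, independent of $k$, with
\[
\PP(i\text{ spoils }j\mid\text{the edges in }W_{i-2})\leq C_1\sqrt k\,(2/k)^{|i-j|}.
\]
For $i<j$ this is Markov's inequality, since $|V_i|\leq3k\ell_i$. For $i>j$ it is Lemma~\ref{lem:far}, since at least $k\ell_{i-1}/2$ edges separate $V_i$ from $W_{i-2}$.

Let $N_i$ be the number of levels spoiled by $i$. If the farthest of them is at distance $d$ from $i$, then $N_i\leq2d$. Hence, for large $k$,
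\[
\EE(e^{3N_i}\mid\text{the edges in }W_{i-2})\leq1+\sum_{d\geq1}2C_1\sqrt k\,(2e^6/k)^d\leq1+C_2k^{-1/2},
\]
with $C_2$ independent of $k$. Since $N_i$ depends only on the edges in $W_i$, we can iterate this bound over the even $i$, and separately over the odd $i$. H\"older's inequality gives
\[
\PP\Big(X\leq\sum N_i\Big)\leq\EE e^{\sum N_i-X}\leq\left(e^{-qh/20}(1+C_2k^{-1/2})^{4h+1}\right)^{1/3}\leq e^{-qh/120}
\]
once $k$ is large enough. We now fix $k$. The event on the left involves only the $|W_{4h}|\leq3n/4$ edges of $W_{4h}$, so it has probability at most $Ce^{-qh/120}$ in the closed model too.

If $X>\sum N_i$, then $G_j$ occurs for some central $j$ which is not spoiled. For this $j$ we have $\diam\gamma(W_{j-1})\leq\sum_{i<j}2^{i-j}\sqrt{\ell_j}\leq\sqrt{\ell_j}$. So $I_j$ is threaded, $\gamma(t)\in B_{I_j}$, and $B_{I_j}$ misses the hulls of the other blocks of level $j$ in $W_{4h}$.

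Our edge is then $h$-covered unless a closing segment, or the hull of a block of level $j$ outside $W_{4h}$, comes within $2R\sqrt{\ell_j}$ of $\gamma(t)$. By Lemma~\ref{lem:Q}, the first possibility affects at most $C\ell_h\sqrt n\log n\leq Cn/\ell_h$ edges on average. By Lemma~\ref{lem:far}, the second has probability at most $C\sum_{j\leq2h}\sqrt{\ell_j/\ell_{4h}}\leq C/\ell_h$. Every exceptional fraction decays exponentially in $h$, which proves the Proposition.
\end{proof}

\section{The sizes of the prime factors}

\subsection{A bound connecting crossings and uncovered edges}

Put $\|K\|=\sum_Pm_P(K)\Cr(P)$. Lackenby~\cite{Lackenby} proved that $\|K\|\leq152\Cr(K)$ for every knot $K$.

\begin{lemma}\label{lem:cross}
Let $I$ be a block of level $j$, with $1\leq j\leq J$, and put $h=\lfloor(j-1)/5\rfloor$. Let $U_I$ be the number of edges in $I$ which are not $h$-covered, and put $\nu_I=U_I+|I|\ell_h^{-1/2}$. Then $\|K_I\|\leq Cj^2Q_I\nu_I$.
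\end{lemma}

\begin{proof}
Regard the original edges as chords of level $0$. A chord of level $i$ has length at most $C\sqrt{\ell_i}$. Take every chord of which some part survives in $\gamma_{j-1}(I)$, and cut it into as few equal \emph{pieces} of length at most $1$ as possible.

First, there are at most $C\nu_I$ pieces. Chords of level greater than $h$ contribute at most $C\sum_{i>h}|I|\ell_i^{-1/2}$. If part of a chord of level $i\leq h$ survives, then no edge of its block is $h$-covered. So there are at most $U_I/\ell_i$ such chords, and these levels contribute at most $C\sum_iU_I\ell_i^{-1/2}$.

Second, a ball of radius $r\geq1$ meets at most $CjQ_Ir^2$ pieces. Indeed, every point of a chord of level $i$ is within $C\sqrt{\ell_i}$ of at least $\ell_i/7$ vertices of its own block. So the ball meets at most $CQ_I(r+\sqrt{\ell_i})^2/\ell_i$ chords of level $i$, and at most $C\min(r,\sqrt{\ell_i})$ pieces of each. The product is at most $CQ_Ir^2$, and there are $j$ levels.

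Now project in a uniformly random direction. Two pieces cross at most once, and if they are at distance at least $r$ they cross with probability at most $C/r^2$. There are $O(j)$ dyadic distances between $1$ and $\ell_j$, so each piece has at most $Cj^2Q_I$ crossings on average.

If $I$ is good, the ends of its straightened arc can be joined outside the convex body by at most five segments. If $j=J$, we use the closing segments instead. Either way we obtain a knot with $K_I$ as a summand, and each extra segment crosses each piece at most once. This knot has a diagram with at most $Cj^2Q_I\nu_I$ crossings, and Lackenby's inequality finishes the proof.
\end{proof}

\subsection{The upper bound}

\begin{theorem}\label{thm:moment}
There is an absolute constant $\alpha>0$ such that, in the closed model and in every open model,
\[
\EE\sum_Pm_P(K_n)\Cr(P)^{1+\alpha}\leq Cn.
\]
\end{theorem}

\begin{proof}
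Put $\alpha=\beta/10$ and fix a level $j\leq J$. The $h$ of Lemma~\ref{lem:cross} has $\ell_{5h}\leq\ell_{j-1}\leq n$. So Proposition~\ref{prop:cover} gives $\EE\sum_I\nu_I\leq Cn\ell_j^{-2\alpha}$, where the sum is over the blocks of level $j$.

We always have $\nu_I\leq2\ell_j$ and $Q_I\leq\ell_j+1$. When $Q_I\leq C\log\ell_j$, Lemma~\ref{lem:cross} gives $\|K_I\|^{1+\alpha}\leq Cj^6\ell_j^\alpha\nu_I$. The other case has probability at most $C\ell_j^{-10}$, and then $\|K_I\|^{1+\alpha}\leq Cj^4\ell_j^4$. Therefore
\begin{equation}\label{eq:level}
\EE\sum_{I\text{ of level }j}\|K_I\|^{1+\alpha}\leq Cn\ell_j^{-\alpha/2}.
\end{equation}
By \eqref{eq:decomp}, the sum in the Theorem is at most $\sum_j\sum_I\|K_I\|^{1+\alpha}$. Summing \eqref{eq:level} over $j$ completes the proof.
\end{proof}

\subsection{The lower bound}

To find a large prime factor, we convert a large linking number into a large Casson invariant $v_2$.

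\begin{lemma}\label{lem:twist}
Suppose the knots $K^0,K^1,K^2$ agree outside a ball $\Omega$, and meet it in two oppositely oriented parallel strands with $0$, $1$ and $2$ full twists. Let $\lambda\neq0$ be the linking number of the link obtained by the oriented reconnection of the strands in $\Omega$. Then some $K^i$ has a prime factor with crossing number at least $2\sqrt{|\lambda|}$.
\end{lemma}

\begin{proof}
The skein relation gives $v_2(K^i)=v_2(K^0)\pm i\lambda$, with the same sign for each $i$. Remove all connected summands from the two strings outside $\Omega$. This writes $K^i=K'\#A^i$, where $A^i$ is the sum of a fixed locally unknotted tangle and a rational tangle of slope $2i$.

If the fixed tangle is rational, each $A^i$ is two-bridge or trivial. Otherwise the fixed tangle is prime. Eudave-Mu\~noz~\cite{EM} proved that two rational tangles which both give composite knots when added to a given prime tangle are at distance at most $1$. Our three slopes are at distance at least $2$ from one another.

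In either case, two of the $A^i$ are prime or trivial. Since $v_2$ is additive, one of these two has $|v_2|\geq|\lambda|/2$. The Lemma follows from the inequality $|v_2|\leq\Cr^2/8$ of Polyak and Viro~\cite{PV}.
\end{proof}

\begin{proposition}\label{prop:large}
Let $I$ and $w$ be as in Lemma~\ref{lem:thread}, with $\ell$ large. The following holds with probability at least $c\ell^{-5}$. The ball $B_I$ misses the hulls of the $2w$ neighboring arcs, and it contains a local knot of $\gamma(I)$ having a prime factor with at least $c\ell^{1/16}$ crossings.
\end{proposition}

\begin{proof}
Call an arc of $24$ edges a \emph{bead}. The map from a bead to its displacement is a submersion at any bead whose edges are not all parallel. So a neighborhood of such a bead has positive conditional probability given the displacement, for almost every nearby displacement. We apply this to two configurations.

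\emph{Junctions.} Consider beads whose edges all rise by $\frac12$, so that they project to horizontal paths with edges of length $\sqrt3/2$. Fix a regular $12$-gon with this side. Let the first bead project to a path going back and forth along one segment at the center of the $12$-gon. Let the second span the same heights, be traversed downward, and project to a closed path along the $12$-gon, from a fixed vertex, with winding number $0$, $1$ or $2$. Extend both beads at both ends by $L'$ vertical edges, where $L'$ is a large constant. In the ball $\Omega$ of radius $20$ about the center we see the three tangles of Lemma~\ref{lem:twist}.

Two beads of the walk form a \emph{junction} if, up to translation, the first bead, the four extensions and the ends of the second bead are close to this model, and if, given its ends, the second bead is close to each of its three models with probability at least $c$. For small $c$, these configurations have positive measure.

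\emph{Contacts.} Take two equilateral $48$-gons with linking number $1$, and cut each into two beads. We obtain a bounded set of positive measure of relative positions of four points with the following property. If $a,a'$ are independent random beads joining the first two points and $b,b'$ join the last two, then $a\cup a'$ and $b\cup b'$ have nonzero linking number with probability at least $c$. Two beads with such ends are \emph{in contact}.

Put $m=\lfloor\sqrt\ell/168\rfloor$, and let $W$ be an interval of $7m$ beads in the core. Then $\diam\gamma(W)\leq\sqrt\ell$ automatically. Let $G$ and $D$ be given by Lemma~\ref{lem:thread}. Let $\mathcal F$ be generated by all vertices except the interior vertices of bead $4m$ and of the beads numbered in $[2m,3m]$ or $[5m,6m]$. Let $H\in\mathcal F$ be the event that $G$ occurs, that beads $m$ and $4m$ form a junction, and that all vertices of $I$ recorded in $\mathcal F$, apart from those of the junction and its extensions, are more than $50$ from its center. By \eqref{eq:llt}, $\PP(H)\leq Cm^{-3/2}$.

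We claim that for $i\in[2m,3m]$ and $i'\in[5m,6m]$,
\begin{equation}\label{eq:contact}
\PP(H\text{ occurs and beads $i,i'$ are in contact})\geq cm^{-3}.
\end{equation}
By \eqref{eq:llt}, with probability at least $cm^{-3}$ the junction and the contact both occur, with bead $i$ starting at distance between $\sqrt m$ and $2\sqrt m$ from the junction. Condition on the relative positions of these four short arcs. The rest of $\gamma(I)$ consists of two free walks and three bridges. Each bridge has order $m$ edges and displacement $O(\sqrt m)$. By \eqref{eq:llt}, each half of each bridge has bounded density with respect to a free walk, uniformly in $L'$ for large $m$. All these walks start at distance at least $L'$ from the center of the junction. Since $1/|x|$ is superharmonic, they come within $50$ of it with probability at most $C/L'$. The event $G$ is independent of the conditioning, so choosing $C/L'\leq q/2$ proves \eqref{eq:contact}.

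On $H$, close $\gamma(I)\cap D$ along $\partial D$ and reconnect the strands in $\Omega$. The resulting linking number $\lambda$ does not depend on the interior of bead $4m$. Coning off the component inside $D$ shows that $|\lambda|\leq C\ell^2$.

The beads in $[2m,3m]$ and those in $[5m,6m]$ lie on different components, and they are independent given $\mathcal F$. By the Gauss integral, $\lambda$ is a sum of terms $\xi(a,b)$ over such pairs of beads, plus terms involving at most one of these beads. In the Hoeffding decomposition of $\lambda$, the component belonging to the pair $(a,b)$ has second moment
\[
\tfrac14\,\EE\Big[\big(\xi(a,b)-\xi(a',b)-\xi(a,b')+\xi(a',b')\big)^2\Bigm|\mathcal F\Big],
\]
where $a',b'$ are conditionally independent copies. The quantity being squared is the linking number of $a\cup a'$ and $b\cup b'$, so this is at least $c$ for a pair in contact. The components are orthogonal, and \eqref{eq:contact} gives $\EE(\lambda^2;H)\geq c/m$.

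Together with $\PP(H)\leq Cm^{-3/2}$ and $\lambda^2\leq C\ell^4$, this shows that $H\cap\{\lambda^2\geq c\sqrt m\}$ has probability at least $c\ell^{-5}$. On this event, bead $4m$ has the winding number selected by Lemma~\ref{lem:twist} with conditional probability at least $c$. We obtain a prime factor with at least $cm^{1/8}\geq c\ell^{1/16}$ crossings.
\end{proof}

\begin{theorem}\label{thm:largest}
There is an absolute constant $\epsilon>0$ such that, in the closed model and in every open model, the largest crossing number $M_n$ of a prime factor of $K_n$ satisfies
\[
\PP\left(n^\epsilon\leq M_n\leq n^{1-\epsilon}\right)\to1.
\]
\end{theorem}

\begin{proof}
The upper bound follows from Theorem~\ref{thm:moment} and Markov's inequality whenever $\epsilon<\alpha/(1+\alpha)$.

For the lower bound, take $\ell=\ell_j$ of order $n^{1/20}$ and $w=\ell^{12}$. Consider the blocks of level $j$ in $[w\ell,n/2]$, whose number is of order $\ell^{19}$. For a free walk, the number $Y$ of these blocks which satisfy Proposition~\ref{prop:large} has mean at least $c\ell^{14}$ and variance at most $Cw\,\EE Y$. So $Y\geq c\ell^{14}$ with probability tending to one, and the density bound transfers this to the closed model.

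By Lemmas~\ref{lem:far} and~\ref{lem:Q}, the expected number of our blocks for which $B_I$ meets a closing segment or the hull of a more distant block is $O(\ell^{13})$. Thus, with probability tending to one, some block counted by $Y$ is isolated. Then $M_n\geq cn^{1/320}$.
\end{proof}

\section{Rates and invariants}

We can now let the small factors determine the whole knot.

\begin{theorem}\label{thm:rates}
There are numbers $\rho_P>0$ with $\sum_P\rho_P\Cr(P)^{1+\alpha}<\infty$, the same for the closed model and every open model, such that
\[
\lim_{n\to\infty}\EE\sum_P\Cr(P)\left|\frac{m_P(K_n)}{n}-\rho_P\right|=0.
\]
\end{theorem}

\begin{proof}
Fix $P$ and $j$, and let $Y_j=\sum_Im_P(K_I)$, summed over the blocks of level $j$. For a block $I$ with $w$ full blocks on either side, let $K_I^w$ be the knot obtained by applying Proposition~\ref{prop:decomp} to those $2w+1$ blocks alone, with no closing segments. Then $K_I^w=K_I$ unless a closing segment or the hull of a more distant block comes within $(R+1)\ell_j$ of the first vertex of $I$. By Lemmas~\ref{lem:far} and~\ref{lem:Q}, the expected number of blocks for which $K_I^w$ is undefined or differs from $K_I$ is at most $C_j(nw^{-1/2}+w+\sqrt n\log n)$. Both $m_P(K_I)$ and $m_P(K_I^w)$ are bounded in terms of $j$, since the arcs involved have boundedly many segments.

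For a free walk, the $m_P(K_I^w)$ form a bounded stationary sequence with finite range of dependence. Their averages therefore converge in probability to their mean, which we write as $\ell_j\rho_{P,j}^w$. Applying the density bound to each half of the polygon gives the same limit in the closed model. In every model, then,
\[
\limsup_{n\to\infty}\EE\left|Y_j/n-\rho_{P,j}^w\right|\leq C_jw^{-1/2}.
\]
It follows that $\rho_{P,j}^w$ has a limit $\rho_{P,j}$ as $w\to\infty$, and that $Y_j/n\to\rho_{P,j}$ in $L^1$.

By \eqref{eq:level}, $\EE Y_j/n\leq C\ell_j^{-\alpha/2}$ for all $j\leq J$. So \eqref{eq:decomp} gives $m_P(K_n)/n\to\rho_P=\sum_j\rho_{P,j}$ in $L^1$. Theorem~\ref{thm:moment} and Fatou's lemma show that $\sum\rho_P\Cr(P)^{1+\alpha}<\infty$. The primes with $\Cr(P)>t$ thus contribute at most $Ct^{-\alpha}$ to the expectation in the statement. There are only finitely many other primes, so the limit is zero.

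Positivity follows from the usual pattern argument (compare~\cite{Diao}). Choose an equilateral arc, with $N$ edges say, which meets a ball of radius $r$ transversely in a single subarc of type $P$, and whose ends are more than $10(3r+1)$ from the center. Nearby arcs have the same property. So each of $\lfloor n/N\rfloor$ consecutive subarcs of an arm is a translate of such an arc with some probability $p>0$. Since $1/|x|$ is superharmonic, the rest of the arm misses the concentric ball of radius $3r$ with conditional probability at least $\frac12$. The balls of radius $r$ obtained in this way are disjoint, and by Lemma~\ref{lem:Q} only $o(n)$ of them meet closing segments on average. Hence $\rho_P\geq p/(2N)$.
\end{proof}

By the \emph{volume} of a knot we mean the total volume of the hyperbolic pieces of its complement.

\begin{corollary}\label{cor:invariants}
Let $f$ be a real knot invariant such that, for some constant $C_f$ and all knots $K,K'$,
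\[
f(K\#K')\leq f(K)+f(K')\quad\text{and}\quad|f(K\#K')-f(K)|\leq C_f\Cr(K').
\]
Then $f(K_n)/n$ converges in $L^1$ to a constant, which is the same for the closed model and every open model. If $f$ is additive, the constant is $\sum_P\rho_Pf(P)$. The limit is positive for the Seifert genus, bridge number, unknotting number, volume and logarithm of the determinant. It is zero for the smooth slice genus.
\end{corollary}

\begin{proof}
The invariant $f$ is $C_f$-Lipschitz for the metric $d(K,K')=\sum_P\Cr(P)|m_P(K)-m_P(K')|$. Let $T_n$ be the knot with $m_P(T_n)=\lfloor n\rho_P\rfloor$. By dominated convergence,
\[
\eta_n=\sum_P\Cr(P)\left(\rho_P-\lfloor n\rho_P\rfloor/n\right)\to0.
\]
Theorem~\ref{thm:rates} then gives $\EE\,d(K_n,T_n)=o(n)$, so it suffices to show that the bounded sequence $f(T_n)/n$ converges. The distance from $T_n$ to the sum of $\lfloor n/m\rfloor$ copies of $T_m$ is at most $n\eta_n+n\eta_m+\|T_m\|$. Hence $\limsup f(T_n)/n\leq f(T_m)/m+C_f\eta_m$, and we take the lower limit in $m$. The formula for additive $f$ is immediate.

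The genus, the bridge number minus one, the volume~\cite{Soma} and the logarithm of the determinant are additive, nonnegative and at most linear in the crossing number. Each is positive on the figure-eight knot. The unknotting number satisfies our hypotheses by the triangle inequality for crossing changes. By Wendt's bound it is at least the dimension of $H_1(\Sigma;\mathbb Z/3)$, where $\Sigma$ is the double branched cover, and hence at least the number of trefoil summands.

The slice genus satisfies the hypotheses because $K'\#{-K'}$ is slice, where $-K'$ is the reversed mirror image. The closed model is invariant under reflection and reversal, so $\rho_P=\rho_{-P}$. Thus $T_n$ becomes slice after we delete at most one copy of each of its prime factors. Its slice genus is at most $\sum_P\Cr(P)\min(1,n\rho_P)=o(n)$.
\end{proof}

\begin{corollary}\label{cor:entropy}
In either model, there is a set of at most $\exp(Cn/(\log n)^{\alpha/2})$ knot types which contains $K_n$ with probability tending to one.
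\end{corollary}

\begin{proof}
There are at most $C_0^t$ knots with crossing number at most $t$, for some constant $C_0>1$~\cite{Welsh}. Choose $t$ with $C_0^t=\sqrt n$. Each multiplicity is at most $(n+s)^2$, so there are $\exp(O(\sqrt n\log n))$ possibilities for the factors with at most $t$ crossings. By Theorem~\ref{thm:moment}, with probability tending to one the sum of the other factors has at most $nt^{-\alpha/2}$ crossings.
\end{proof}

\section{Discussion}

The closure studied in~\cite{CCRS} adds no segments. It replaces the edges $x_i$ of an arm by $y_i=(x_i-\mu)/|x_i-\mu|$, where $\mu$ is their geometric median. Its authors conjectured that the resulting distribution approaches the standard one on closed polygons. We verify this for equilateral polygons in $\R^3$. The computation parallels the one for the conformal barycenter in~\cite{CS}.

\begin{proposition}\label{prop:gmc}
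The geometric median closure of an equilateral arm in $\R^3$ is defined with probability tending to one. The total variation distance from its distribution to the closed model tends to zero, as does its distance to the normalized Riemannian volume on closed polygons.
\end{proposition}

\begin{proof}
For $|\mu|<1$, put $s_i=\ip{\mu}{y_i}$, $a_i=(1-|\mu|^2+s_i^2)^{1/2}$ and $r_i=a_i-s_i$. Then $x_i=\mu+r_iy_i$, and the map $y_i\mapsto x_i$ has Jacobian $r_i^2/a_i$. For almost every arm, such a $\mu$ is the geometric median exactly when $\sum y_i=0$, and it is unique. At fixed $x_i$, the derivative of $\sum y_i$ in $\mu$ is $-\sum(I_3-y_iy_i^T)/r_i$. By the coarea formula, the closure has density
\[
F(y)=p_n(0)\int_{|\mu|<1}\det\Big(\sum_i\frac{I_3-y_iy_i^T}{r_i}\Big)\prod_i\frac{r_i^2}{a_i}\,d\mu
\]
with respect to the closed model. Its mean is the probability that the closure is defined.

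Now $\log(r_i^2/a_i)=-2s_i-\frac12|\mu|^2-\frac12s_i^2+O(|\mu|^3)$, and $\sum s_i=0$. The density bound, applied to each half of the polygon, shows that $\frac1n\sum y_iy_i^T\to\frac13I_3$ in probability. Substitute $\mu=z/\sqrt n$ and use \eqref{eq:llt}. The contribution of $|z|\leq b$ to $F$ converges in probability to
\[
\left(\frac3{2\pi}\right)^{3/2}\left(\frac23\right)^3\int_{|z|\leq b}e^{-2|z|^2/3}\,dz,
\]
which tends to $1$ as $b\to\infty$. Since $F\geq0$ and $\EE F\leq1$, it follows that $\EE|F-1|\to0$.

By the coarea formula again, Riemannian volume has density proportional to $\det(I_3-\frac1n\sum y_iy_i^T)^{1/2}$ with respect to the closed model. This is bounded and tends in probability to a positive constant.
\end{proof}

So all our results for the closed model also hold for Riemannian volume. For the geometric median closure, Theorems~\ref{thm:largest} and~\ref{thm:rates} and both Corollaries hold with convergence in probability and the same constants.

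Our arguments do not treat self-avoiding polygons or polygons conditioned on their knot type. They give a law of large numbers for $\|K_n\|$ but not for $\Cr(K_n)$, since the crossing number is not known to satisfy the second hypothesis of Corollary~\ref{cor:invariants}. The exponents we obtain are also very small. The scale invariance of the construction suggests that there is one correct exponent, which the methods of~\cite{CDSSU} might be able to measure.

\begin{conjecture}
There is a $\theta\in(0,1)$ such that $\log M_n/\log n\to\theta$ in probability.
\end{conjecture}

\appendix
\section{Proof of the cut plane lemma}

We prove Lemma~\ref{lem:cut} by a second moment argument over times and directions. Let $S_i$ be a free walk from the origin. For a unit vector $v$, the steps of $\ip{S_i}{v}$ are uniform on $[-1,1]$. Let $\tau$ be the first $i\geq1$ with $\ip{S_i}{v}\leq0$. Then
\begin{equation}\label{eq:half}
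\PP(\tau>g)\asymp(g+1)^{-1/2},\qquad
\EE(|S_g|^2;\tau>g)\leq C\sqrt g,\qquad
\PP(\tau>g,\ \ip{S_g}{v}\leq y)\leq Cy/g.
\end{equation}
The first estimate is Sparre Andersen's formula $\PP(\tau>g)=\binom{2g}{g}4^{-g}$. The second holds because $|S_i|^2-i$ is a martingale, so that the left side is at most $\EE\min(\tau,g)$. For the third, apply the first to half of the steps and bound the density of the sum of the remaining heights by $C/\sqrt g$.

\begin{lemma}\label{lem:wedge}
Let the unit vectors $u,v$ make an angle $\theta\in(0,\pi/2]$, and put $a=\theta/(\pi-\theta)$. For $b\geq2$ and $g\geq1$,
\[
\PP\big(\ip{S_i}{v}>0\text{ and }\ip{S_i}{u}>2-b\text{ for }1\leq i\leq g\big)\leq Cg^{-1/2}(b/\sqrt g)^{a/4}.
\]
\end{lemma}

\begin{proof}
Realize the walk as a Brownian motion observed at its successive exits from unit balls. On our event, the projection of this motion to the plane of $u$ and $v$ stays in the wedge $\{\ip{x}{v}>-2,\ \ip{x}{u}>-b\}$ until it reaches $S_g$. The wedge has angle $\pi-\theta$, and its apex $z_0$ has $|z_0|\leq2b/\sin\theta\leq\pi b/\theta$.

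We claim that planar Brownian motion from $0$ reaches distance $\varrho$ before leaving the wedge with probability at most $C\varrho^{-1}(b/\varrho)^a$. Recall that in the upper half of the unit disk, the semicircle has harmonic measure at most $C\operatorname{Im}\zeta$ from any $\zeta$ with $|\zeta|\leq\frac12$. Note also that $\theta^a$ is bounded below.

If $\varrho<4\pi b/\theta$, then $(b/\varrho)^a\geq c$, and the bound $C/\varrho$ for the half-plane $\ip{x}{v}>-2$ suffices. Otherwise $|z_0|\leq\varrho/4$, and the motion must reach distance $\varrho/2$ from $z_0$. After a rotation, $z\mapsto(2(z-z_0)/\varrho)^{1+a}$ maps this sector to the half-disk. The origin is at distance $2$ from one side of the wedge. Since $\sin((1+a)\varphi)\leq2\sin\varphi$ for $0\leq\varphi\leq\pi-\theta$, its image has imaginary part at most $(8/\varrho)(2|z_0|/\varrho)^a$. This proves the claim.

If $b\geq\sqrt g$, the Lemma follows from the first estimate in \eqref{eq:half}. Otherwise take $\varrho=\sqrt g\,(b/\sqrt g)^{a/4}$. By \eqref{eq:half}, the walks with $\ip{S_g}{v}\leq\varrho$ contribute at most $C\varrho/g$. By the claim, the others contribute at most $C\varrho^{-1}(b/\varrho)^a\leq Cg^{-1/2}(b/\sqrt g)^{a/2}$.
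\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cut}]
Let $U$ be the spherical cap of radius $\pi/4$ about $\hat e$. Let $E(t,u)$ be the event that the heights $\ip{S_i-S_t}{u}$ satisfy the four conditions in the Lemma, and put
\[
Z=\sum_{N/3\leq t\leq2N/3}\int_U\mathbf 1_{E(t,u)}\,du.
\]
For small $\delta$, the first and third estimates in \eqref{eq:half} give $\PP(E(t,u))\asymp1/N$. So $\EE Z\geq c$, and pairs of equal times contribute at most $C$ to $\EE Z^2$.

Now suppose that $E(t,u)$ and $E(t+r,v)$ both occur, with $r\geq1$. Put $b=|S_{t+r}-S_t|+2$. The first $\lfloor r/2\rfloor$ vertices after $S_t$ lie above it in direction $u$, and the last $\lceil r/2\rceil$ vertices before $S_{t+r}$ lie below it in direction $v$. Call this event $M$. Its two conditions involve disjoint sets of edges, so \eqref{eq:half} gives $\PP(M)\leq C/r$ and $\EE(b^2;M)\leq C$.

Given the edges between $t$ and $t+r$, we apply Lemma~\ref{lem:wedge} to the walk after $t+r$, and to the reversed and negated walk before $t$. By H\"older's inequality,
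\[
\PP\big(E(t,u)\cap E(t+r,v)\big)\leq\frac CN\,\EE\big((b^2/N)^{a/4};M\big)\leq\frac{C}{Nr}\Big(\frac rN\Big)^{a/4}.
\]
The sum over $t$ and $r$ is at most $C/a\leq C/\theta$. Because the sphere of directions is two-dimensional, $1/\theta$ is integrable over $U\times U$. Hence $\EE Z^2\leq C$, and
\[
\PP(Z>0)\geq(\EE Z)^2/\EE Z^2\geq2q_0
\]
for some $q_0>0$. Finally, choose $A\geq3$ so that the diameter exceeds $A\sqrt N$ with probability at most $q_0$.
\end{proof}

\end{document}
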